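# Topological and Algebraic Bounds on Chernoff Information in Dependent Grafting Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wei, Wang and Yuan proved that Chernoff information is partially ordered along a chain of Gaussian trees connected by independent grafting operations, so that adjacent trees determine the error exponent of the chain. In this paper, we drop independence and assume only that no edge is moved twice. We prove that the ordering holds up to a factor $2+60m$, where $m$ is the number of operations on dependency cycles, and that linear growth in $m$ is unavoidable. Adjacent trees still give the exact error exponent when there is no dependency cycle. In every chain they give it within a factor $2$ and within $0.059$ nats. The proofs use a sharp inequality for generalized eigenvalues, which also yields the least Chernoff information between Gaussian trees differing in $d$ edges.

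## I. Introduction

Gaussian trees describe the dependence of $N$ variables with only $N-1$ correlations. When samples come from one of several known trees, the error probability of the best classifier decays exponentially, and its exponent $E_e$ is the least pairwise Chernoff information [1], [2]. It is therefore useful to know how topological changes affect Chernoff information, and which pair of trees is the bottleneck.

Li, Wei, Wang and Yuan studied these questions through the grafting operation, which moves one end of an edge and keeps its weight. They computed the effect of one operation in [3]. For a chain $T_0\leftrightarrow\dots\leftrightarrow T_n$, their main topological result [4, Proposition 7] is the partial ordering

$$CI(T_i\|T_j)\le CI(T_p\|T_q),\qquad p\le i\le j\le q. \tag{1}$$

It implies that $E_e$ equals $E_{\rm adj}$, the least Chernoff information between adjacent trees. Both conclusions require *independent* operations, which act in disjoint branches of a star around an unchanged subtree. Numerical examples in [4] show that (1) can fail otherwise. The journal paper [5] classifies chains of two operations, and its ordering for longer chains again assumes independence.

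Related work concerns structure learning. Tan, Anandkumar and Willsky [6] showed that the dominant error of the Chow–Liu estimator changes one edge. Jog and Loh [7] bounded the Kullback–Leibler (KL) divergence between Gaussian graphs with different edge sets. Wang et al. [8] studied optimal sample complexity rates for Gaussian trees. Zhang et al. [9] obtained sharp relations between the two KL divergences of a Gaussian pair, which are the closest precedent we know for our eigenvalue inequality.

We treat every chain in which no edge is moved twice. Some such restriction is needed, since moving an edge and moving it back gives $T_2=T_0$. Our main results are the last three rows below, whose terms are defined in Section IV.

| Chain | Factor on the right of (1) | Error exponent |
|---|---|---|
| Independent [4] | $1$ | $E_e=E_{\rm adj}$ |
| Layered, a larger class | $1$ | $E_e=E_{\rm adj}$ |
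| No dependency cycle | $2$ | $E_e=E_{\rm adj}$ |
| Arbitrary, with $m$ operations on cycles | $2+60m$, of optimal order | $E_e\ge\max\{E_{\rm adj}/2,\ E_{\rm adj}-0.059\}$ |

In addition, we find the exact bottleneck among all Gaussian trees whose weights lie in a given range.

Section II gives the model. Section III relates Chernoff information to KL divergence and topology. Section IV presents the ordering, Section V treats the error exponent, and Section VI concludes. Proofs are in the appendices.

## II. System Model

A Gaussian tree $T$ has $N$ nodes, edge set $E(T)$ and weights $0<|w_e|<1$. We identify it with the distribution $N(\mathbf 0,\Sigma)$, where $\sigma_{uu}=1$ and $\sigma_{uv}$ is the product of the weights on the path from $u$ to $v$. By [3, Proposition 1],

$$|\Sigma|=\prod_e(1-w_e^2),\qquad \mathbf x^T\Sigma^{-1}\mathbf x=\|\mathbf x\|^2+\sum_{e=\{u,v\}}\frac{w_e^2(x_u^2+x_v^2)-2w_ex_ux_v}{1-w_e^2}. \tag{2}$$

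We use the functions

$$g(w)=\frac{w^2}{1-w^2},\quad I(w)=-\tfrac12\ln(1-w^2),\quad \psi(\theta)=e^\theta-1-\theta,\quad \Phi(\delta)=\tfrac12\ln\Big(1+\frac\delta2\Big).$$

Let $P=N(\mathbf 0,\Sigma)$ and $P'=N(\mathbf 0,\Sigma')$ have densities $f$ and $f'$, and put $C_s=-\ln\int f^sf'^{1-s}$. Chernoff information is $CI(P\|P')=\max_{s\in[0,1]}C_s$, and the Bhattacharyya distance is $B=C_{1/2}\le CI$. Let $P_s$ have density proportional to $f^sf'^{1-s}$. For every Gaussian $Q$,

$$sD(Q\|P)+(1-s)D(Q\|P')=C_s+D(Q\|P_s).$$

Consequently,

$$CI(P\|P')\le\max\{D(Q\|P),D(Q\|P')\},\qquad D(P_{1/2}\|P)+D(P_{1/2}\|P')=2B. \tag{3}$$

Write the generalized eigenvalues, namely those of $\Sigma\Sigma'^{-1}$, as $e^{\theta_i}$. Simultaneous diagonalization, as in [4, Section III], gives

$$D(P\|P')=\tfrac12\sum_i\psi(\theta_i),\quad D(P'\|P)=\tfrac12\sum_i\psi(-\theta_i),\quad B=\tfrac12\sum_i\ln\cosh\frac{\theta_i}2. \tag{4}$$

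In a *grafting chain* $T_0\leftrightarrow\dots\leftrightarrow T_n$, operation $k$ replaces an edge $e_k=\{a_k,b_k\}$ of $T_{k-1}$ by $e_k'=\{a_k,c_k\}$, with the same weight $w_k$. Here $c_k\ne b_k$, and the result $T_k$ is a tree. We regard $e_k$ and $e_k'$ as two positions of one labelled edge, called *edge $k$*. **Throughout, no labelled edge is moved twice.** An edge may move to a position that another edge has vacated.

Following [5], we call $a_k,b_k,c_k$ the *anchors* of operation $k$, and the path from $b_k$ to $c_k$ in $T_{k-1}$ its *backbone*. If $\rho_k$ is the product of the backbone weights, then by [5, Eq. (16)],

$$CI(T_{k-1}\|T_k)=\Phi(\delta_k),\qquad \delta_k=g(w_k)(1-\rho_k). \tag{5}$$

We compare $E_e=\min_{p<q}CI(T_p\|T_q)$ with $E_{\rm adj}=\min_k\Phi(\delta_k)$.

## III. Generalized Eigenvalues, KL Divergence and Topology

KL divergence between trees is a sum over edges, while Chernoff information is not. We first pass from one to the other, with no loss for a single grafting operation.

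### A. Lower bound from generalized eigenvalues

**Proposition 1.** *For nonsingular zero-mean Gaussian distributions in any dimension, put $D=D(P\|P')$ and $D'=D(P'\|P)$. Then*

$$CI(P\|P')\ge B\ge\Phi(\min\{D,D'\}). \tag{6}$$

*Both inequalities are equalities if the generalized eigenvalues are $\lambda,1/\lambda,1,\dots,1$. Moreover, $D+D'\le2(e^{4B}-1)$ always holds.*

The proof is in Appendix A. One grafting operation produces exactly this extremal spectrum [3].

### B. Relationship between KL divergence and topology

We combine the edgewise form of KL divergence, which goes back to Chow and Liu [10], with Brualdi's exchange bijection [11].

**Proposition 2.** *For Gaussian trees $T,T'$ on the same nodes, there is a bijection $\pi:E(T')\to E(T)$ such that $\pi(e)$ lies on the $T$-path joining the ends of $e$.*

*For $e\in E(T')$ with weight $w'$, put $v=|w'|$ and $y=|w_{\pi(e)}|$. Let $\sigma_e$ be the correlation of the ends of $e$ under $T$. Let $u$ be the product of the absolute weights on their $T$-path, omitting $\pi(e)$. Then $D(T\|T')=\sum_e\kappa_e$, where*

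$$\kappa_e=\frac{w'^2-w'\sigma_e}{1-w'^2}+I(y)-I(v)\ \ge\ \frac12\psi\Big(\ln\frac{1-y}{1-v}\Big)+\frac{vy(1-u)}{1-v^2}\ \ge0. \tag{7}$$

The proof is in Appendix B. The first term of the lower bound measures a change of weight, and the second a change of position.

### C. Least Chernoff information at a given topological distance

**Proposition 3.** *Let $0<\alpha\le\beta<1$ and $1\le d\le N-2$. Among all $N$-node Gaussian trees with $\alpha\le|w_e|\le\beta$,*

$$\min_{|E(T')\setminus E(T)|\ge d}CI(T\|T')=\frac12\ln\Big(1+\frac{d\,\alpha^2(1-\beta)}{2(1-\alpha^2)}\Big). \tag{8}$$

*For $d=1$, this is also the minimax error exponent for recovering the edge set in this class when the weights are unknown.*

The proof is in Appendix C. The two trees need not share their weights or their entropy. Nevertheless, a hardest pair is connected by one grafting operation, which moves an edge of weight $\alpha$ across an edge of weight $\beta$.

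## IV. Partial Ordering in Dependent Grafting Chain

We record how the operations interact in a directed graph.

**Definition 1.** The *dependency graph* has an arc $k\to l$ when edge $l$ lies on the backbone of operation $k$. Its strongly connected components are *clusters*. We write $m$ for the number of operations on directed cycles, that is, in clusters of size at least two.

Reversing the chain leaves this graph unchanged, and a subchain has the induced subgraph. When $m=0$, an operation may still alter the backbones of arbitrarily many others.

**Definition 2.** A chain is *layered* if, for all $i<j$, the smallest subtree of $T_i$ containing the anchors of operations $i+1,\dots,j$ contains no edge $l$ with $l\le i$ or $l>j$.

Independent chains are layered, because each moved edge has the anchors of all other operations on one side. Layered chains need not be star-shaped. For example, connect any number of fixed subtrees in a row, and move the connecting edges from left to right, keeping each end within its subtree.

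**Proposition 4.** *In every grafting chain, for $p\le i\le j\le q$,*

$$CI(T_i\|T_j)\le(2+60m)\,CI(T_p\|T_q), \tag{9}$$

$$CI(T_i\|T_j)\le2\,CI(T_p\|T_q)+m. \tag{10}$$

*If the chain is layered, the exact ordering (1) holds.*

For fixed $m$, the constants do not depend on the weights, the number of nodes or the length of the chain. To prove (9) and (10), we find one distribution close to every tree of the chain and apply (3). Details are in Appendix D.

The next result shows that dependence has an unavoidable cost.

**Proposition 5.**

1. *If the dependency graph has an arc, then (1) fails for some choice of weights.*
2. *For every odd $m\ge3$, the factor in (9) cannot be replaced by a number smaller than $(m+1)/2$.*

The proof is in Appendix E. Thus the violations of about two percent reported in [4] can become arbitrarily large, but only through dependency cycles.

## V. Error Exponent of Grafting Chain

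The ordering was used in [4] to find the bottleneck from the $n$ adjacent pairs alone. This conclusion remains true in many chains where the ordering fails.

**Proposition 6.**

1. *Suppose each cluster either has at most two operations or moves edges of equal absolute weight. Then $E_e=E_{\rm adj}$. In particular, this holds whenever $m=0$.*
2. *Every grafting chain satisfies*

$$\max\Big\{\tfrac12E_{\rm adj},\ E_{\rm adj}-\tfrac12\ln\tfrac98\Big\}\le E_e\le E_{\rm adj}. \tag{11}$$

The proof, in Appendix F, bounds both KL divergences by Proposition 2 and then applies Proposition 1. Unlike (9), the bound (11) does not deteriorate with $m$.

## VI. Conclusion

We have extended the partial ordering of grafting chains to arbitrary dependence, with a factor of optimal order in the number of cyclically dependent operations. Adjacent trees determine the error exponent exactly under acyclic dependence, and up to universal constants in general. We do not claim that the constants in (9)–(11) are optimal, and we have not decided whether $E_e=E_{\rm adj}$ holds for every chain.

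## References

[1] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[2] M. B. Westover, "Asymptotic geometry of multiple hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 54, no. 7, pp. 3327–3329, 2008.

[3] B. Li, S. Wei, Y. Wang, and J. Yuan, "Chernoff information of bottleneck Gaussian trees," in *Proc. IEEE ISIT*, 2016, pp. 970–974.

[4] B. Li, S. Wei, Y. Wang, and J. Yuan, "Topological and algebraic properties of Chernoff information between Gaussian graphs," arXiv:1712.09741, 2017.

[5] B. Li, S. Wei, Y. Wang, and J. Yuan, "Chernoff information between Gaussian trees," *Information Sciences*, 2018. Equation numbers refer to arXiv:1712.09742.

[6] V. Y. F. Tan, A. Anandkumar, and A. S. Willsky, "Learning Gaussian tree models: Analysis of error exponents and extremal structures," *IEEE Trans. Signal Process.*, vol. 58, no. 5, pp. 2701–2714, 2010.

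[7] V. Jog and P.-L. Loh, "On model misspecification and KL separation for Gaussian graphical models," arXiv:1501.02320, 2015.

[8] Y. Wang, M. Gao, W. M. Tai, B. Aragam, and A. Bhattacharyya, "Optimal estimation of Gaussian (poly)trees," arXiv:2402.06380, 2024.

[9] Y. Zhang, W. Liu, Z. Chen, J. Wang, and K. Li, "On the properties of Kullback-Leibler divergence between multivariate Gaussian distributions," arXiv:2102.05485, 2021.

[10] C. Chow and C. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inf. Theory*, vol. 14, no. 3, pp. 462–467, 1968.

[11] R. A. Brualdi, "Comments on bases in dependence structures," *Bull. Austral. Math. Soc.*, vol. 1, pp. 161–167, 1969.

[12] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

## Appendix A: Proof of Proposition 1

We may assume $B>0$. Put $\gamma_i=\ln\cosh(\theta_i/2)\ge0$. By (4),

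$$\sum_i\gamma_i=2B,\qquad D+D'=2\sum_i(e^{2\gamma_i}-1).$$

Superadditivity of $e^{2\gamma}-1$ gives $D+D'\le2(e^{4B}-1)$. For (6), we must show that $\min\{D,D'\}\le2(e^{2B}-1)$.

If every $\gamma_i\le B$, convexity gives $e^{2\gamma_i}-1\le(\gamma_i/B)(e^{2B}-1)$. Hence $D+D'\le4(e^{2B}-1)$, which suffices.

Otherwise, say $\gamma_1>B$. Exchanging $P$ and $P'$ if necessary, assume $\theta_1>0$. Define $\tau(\gamma)\ge0$ by $\ln\cosh(\tau/2)=\gamma$, and put $F_\pm(\gamma)=\psi(\pm\tau(\gamma))$. Then

$$F_\pm(0)=0,\qquad F_\pm'(\gamma)=2(1+e^{\pm\tau(\gamma)}).$$

So $F_-'\le4\le F_+'$, and $F_+$ is convex and superadditive. Therefore

$$2D'\le F_-(\gamma_1)+F_+(2B-\gamma_1)\le F_-(B)+F_+(B)=4(e^{2B}-1).$$

For the spectrum $\lambda,1/\lambda,1,\dots,1$, we have $\gamma_1=\gamma_2=B$ and $D=D'=2(e^{2B}-1)$. Also $C_s$ is concave with $C_s=C_{1-s}$, so $CI=B$. ∎

## Appendix B: Proof of Proposition 2

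Any $r$ edges of $T'$ form a forest. The union of their $T$-paths connects every pair of nodes connected by this forest, so it has at least $r$ edges. Hall's theorem gives $\pi$.

Substituting (2) into

$$D(T\|T')=\tfrac12\Big(\ln\frac{|\Sigma'|}{|\Sigma|}+\operatorname{tr}(\Sigma'^{-1}\Sigma)-N\Big)$$

gives $\sum_e\kappa_e$. The inequality follows from $w'\sigma_e\le vyu$, from $\psi\ge0$, and from the identity

$$\frac{v^2-vy}{1-v^2}+I(y)-I(v)=\frac12\psi\Big(\ln\frac{1-y}{1-v}\Big)+\frac12\psi\Big(\ln\frac{1+y}{1+v}\Big).\qquad∎$$

## Appendix C: Proof of Proposition 3

If $e\in E(T')\setminus E(T)$, its $T$-path has at least two edges. Hence $u\le\beta$ in (7), and $\kappa_e\ge g(\alpha)(1-\beta)$. Thus $D(T\|T')\ge d\,g(\alpha)(1-\beta)$, and likewise for $D(T'\|T)$. Proposition 1 gives the lower bound in (8).

For equality, join $b$ and $c$ with weight $\beta$, and attach every other node to $b$ with weight $\alpha$. Obtain $T'$ by moving $d$ of these leaves to $c$. Both KL divergences equal $d\,g(\alpha)(1-\beta)$. By (2), $\mathbf x^T(\Sigma'^{-1}-\Sigma^{-1})\mathbf x$ is divisible by $x_c-x_b$, so it has rank at most two. The determinants agree, so the spectrum is $\lambda,1/\lambda,1,\dots,1$ and (6) is tight.

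Let $E^*$ be the value for $d=1$. Testing the pair just constructed shows that no estimator has a larger worst-case exponent.

Conversely, let $S$ be the empirical second-moment matrix of $t\ge N$ samples from $T$. Choose $\hat T$ in the class to minimize $D(N(\mathbf 0,S)\|\hat T)$. If its edge set is wrong, (3) gives

$$E^*\le CI(T\|\hat T)\le D(N(\mathbf 0,S)\|T).$$

Whitening shows that the law of the last quantity does not depend on $T$. As a function of $S$, that quantity is the Cramér rate function, and the set where it is at least $E^*$ is closed. Cramér's upper bound [12] therefore gives error probability at most $e^{-t(E^*-o(1))}$, uniformly in $T$. ∎

## Appendix D: Proof of Proposition 4

### A. Layered chains

Let $i<j$, and let $X$ be the node set of the subtree in Definition 2. Operations $i+1,\dots,j$ move edges within $X$, so the same labelled edges span $X$ in $T_j$. No other operation moves these edges. Hence $\mathbf x_X$ has the same law under $T_p$ as under $T_i$, and the same law under $T_q$ as under $T_j$.

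By (2), the density ratio of $T_i$ and $T_j$ depends only on $\mathbf x_X$. So $CI(T_i\|T_j)$ equals the Chernoff information of these two marginals. Data processing bounds it by $CI(T_p\|T_q)$.

### B. Properties of clusters

Call a set $S$ of operations *closed* if no arc leaves it. Let $F_k(S)$ be the subforest of $T_k$ formed by the edges labelled by $S$ and the edges that are never moved. If $S$ is closed, every operation in $S$ has its backbone in this forest. The node sets of the components of $F_k(S)$ then do not depend on $k$.

*Fact 1. Write $l\Rightarrow r$ if $r\ne l$ and $e_r$ lies on the $T_0$-path joining the ends of $e_l'$. The strongly connected components of $\Rightarrow$ are the clusters.*

It suffices to show that both graphs have the same closed sets. If $S$ is closed and $l\in S$, the ends of $e_l'$ are connected in $F_n(S)$, hence in $F_0(S)$. So $S$ is closed for $\Rightarrow$.

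Conversely, let $S$ be closed for $\Rightarrow$. Each edge of $F_k(S)$ then lies within a component of $F_0(S)$. The two forests have equally many edges, so they have the same components. For $l\in S$, the three anchors lie in one component, and the backbone therefore lies in $F_{l-1}(S)$. So $S$ is closed.

*Fact 2. If $U$ is a union of clusters, replacing $e_l$ by $e_l'$ in $T_0$ for all $l\in U$ gives a tree $T_U$.*

Order the clusters so that the union $S_r$ of the first $r$ is closed. Define $F_U(S_r)$ from $T_U$ as above. We show by induction that it is a forest with the components of $F_0(S_r)$, which is clear for $r=0$.

Choose $k\in\{0,n\}$ so that the edges of cluster $r$ have the same positions in $T_k$ and $T_U$. Then $F_U(S_r)$ arises from $F_k(S_r)$ by replacing $F_k(S_{r-1})$ with a forest that has the same components. This preserves both acyclicity and the components, which proves Fact 2.

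Now apply Proposition 2 to $T_0,T_k$. The bijection fixes every edge not yet moved, so it induces a permutation $\pi_k$ of $\{1,\dots,k\}$. By Fact 1, each cycle of $\pi_k$ lies in one cluster. Put $\pi=\pi_n$, $v_l=|w_l|$ and

$$\varphi_l=\frac{w_l^2-w_l\sigma_{e_l'}}{1-w_l^2},\qquad \kappa_l=\varphi_l+I(v_{\pi(l)})-I(v_l)\ge0,$$

with correlations taken under $T_0$. Then

$$D(T_0\|T_k)=\sum_{l\le k}\varphi_l,\qquad D(T_0\|T_n)=\sum_{l\le n}\kappa_l. \tag{12}$$

### C. Proof of (10)

Passing to a subchain does not increase $m$, so we assume $p=0$ and $q=n$. Put $C=CI(T_0\|T_n)$. Let $Q$ be the distribution $P_{1/2}$ of this pair, so that $\Sigma_Q\preceq2\Sigma_n$. Define

$$z_l=\frac{x_{a_l}-w_lx_{b_l}}{\sqrt{1-w_l^2}},\qquad z_l'=\frac{x_{a_l}-w_lx_{c_l}}{\sqrt{1-w_l^2}},\qquad \Delta_l=\tfrac12\mathbb E_Q[z_l'^2-z_l^2].$$

By (2), whenever $T_U$ is a tree,

$$D(Q\|T_U)=D(Q\|T_0)+\sum_{l\in U}\Delta_l.$$

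Since $z_l'$ has variance $1$ under $T_n$, we have $\Delta_l\le1$.

Fix $k$, and let $W$ be the set of $l\le k$ that form singleton clusters. By Fact 2, the complement $U$ of $W$ gives a tree. Therefore

$$0\le D(Q\|T_U)=D(Q\|T_n)-\sum_{l\in W}\Delta_l.$$

At most $m$ indices $l\le k$ lie outside $W$. By (3),

$$D(Q\|T_k)\le D(Q\|T_0)+D(Q\|T_n)+m\le2C+m.$$

Applying (3) to $T_i,T_j$ proves (10). It also proves (9) when $m=0$ or $C\ge1/60$.

### D. Proof of (9)

It remains to treat $m\ge2$ and $C<1/60$. Put $D=D(T_0\|T_n)$. Proposition 1 gives $D\le8Ce^{4C}\le8.6\,C$. By (12),

$$D(T_0\|T_k)\le D+R,\qquad R=\sum_l\big(I(v_l)-I(v_{\pi(l)})\big)^+.$$

Put $h_l=-\ln(1-v_l)$. Since $\psi(\theta)\ge\theta^2/2$ for $\theta\ge0$, (7) gives $\kappa_l\ge\frac14\big((h_l-h_{\pi(l)})^+\big)^2$. The permutation $\pi$ moves at most $m$ indices, so Cauchy–Schwarz gives

$$\sum_l(h_l-h_{\pi(l)})^+\le\eta,\qquad \eta=2\sqrt{mD}. \tag{13}$$

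Let $v_*$ be the largest $v_l$ among operations on dependency cycles. Since $dI/dh=v/(1+v)$, we have $R\le\eta v_*/(1+v_*)$. We claim that

$$\frac{v_*}{1+v_*}\le\frac32\eta. \tag{14}$$

This is immediate if $\eta\ge1/3$, so assume $\eta<1/3$. Among the operations on dependency cycles, take one attaining $v_*$, and let $r$ be the least index on its $\pi$-cycle. By (13), every $l$ on that cycle satisfies

$$v_l\ge v_*-\eta,\qquad 1-v_l\le e^\eta(1-v_*).$$

Besides $e_{\pi(r)}$, the $T_0$-path of $e_r'$ contains a second edge from the same cluster:

- If $\pi(r)=r$, this follows from Fact 1, because the cluster has at least two elements.
- Otherwise $\pi_r(r)\le r<\pi(r)$, and $e_{\pi_r(r)}$ is such an edge.

Hence $u\le v_*$ in (7), and

$$\frac{\eta^2}8\ge D\ge\kappa_r\ge\frac{v_rv_{\pi(r)}(1-v_*)}{(1-v_r)(1+v_r)}\ge\frac{e^{-\eta}\big((v_*-\eta)^+\big)^2}{1+v_*}.$$

As $e^\eta<2$, this gives $v_*\le\eta+\frac\eta2\sqrt{1+v_*}$, which implies (14).

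Thus $R\le\frac32\eta^2=6mD$. Applying (3) with $Q=T_0$, we conclude that

$$CI(T_i\|T_j)\le8.6(1+6m)C\le(2+60m)C.\qquad∎$$

## Appendix E: Proof of Proposition 5

### A. Chains with an arc

Choose an arc $k\to l$ with $|k-l|$ minimal. Reversing the chain if necessary, assume $k<l$. No edge labelled strictly between $k$ and $l$ lies on either of their backbones. Give those edges weight zero for now, and put $w_l=\varepsilon$. A strict violation of (1) will persist when the zero weights are made small and nonzero.

Delete edges $k,\dots,l$ from $T_{k-1}$. Let $V_a,V_b,V_c$ be the components of the remaining forest that contain $a_k,b_k,c_k$. They are distinct, and $e_l$ joins $V_b$ to $V_c$. The backbone of $l$ uses only edges of this forest and possibly $e_k'$. So there are two cases:

1. The nodes $b_l$ and $c_l$ lie in the same component.
2. We have $a_l\in V_b$, $b_l\in V_c$ and $c_l\in V_a$.

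At $\varepsilon=0$, the distributions $T_k$ and $T_l$ coincide, and $s=1/2$ is the unique maximizer of $C_s$ for the pair $T_{k-1},T_k$. Let $Q$ be the corresponding $P_{1/2}$. Differentiating at this unique maximizer and using (2),

$$\frac d{d\varepsilon}\Big[CI(T_{k-1}\|T_l)-CI(T_{k-1}\|T_k)\Big]_{\varepsilon=0}=\tfrac12\mathbb E_Q\big[x_{a_l}(x_{b_l}-x_{c_l})\big]. \tag{15}$$

The density of $Q$ is that of the forest times a function of $x_{a_k},x_{b_k},x_{c_k}$. For a node $y$ in one of the three components, let $r_y$ be its correlation in the forest with the anchor of $k$ in that component. Covariances under $Q$ across components are then the anchor covariances multiplied by the two factors $r_y$.

Put $M_{ab}=\mathbb E_Q[x_{a_k}x_{b_k}]$ and $M_{bc}=\mathbb E_Q[x_{b_k}x_{c_k}]$. Inverting the $3\times3$ precision matrix of the anchors gives $M_{ab}\ne0$ and $M_{bc}=M_{ab}\,w_k/(2-w_k^2)$.

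In case 1, the expectation in (15) is $r_{a_l}M_{bc}(r_{b_l}-r_{c_l})$, which is nonzero for generic weights. In case 2, it is $r_{a_l}(r_{b_l}M_{bc}-r_{c_l}M_{ab})$, which is nonzero for small $w_k\ne0$. A small $\varepsilon$ of suitable sign therefore violates (1).

### B. Linear growth

Let $n\ge3$ be odd, and let $T_0$ be the path $0,1,\dots,n$. Operation $k$ moves the leaf $k-1$ from node $k$ to node $k-2$ modulo $n+1$, which is the other end of the current path. Every backbone contains all the other edges, so $m=n$.

Put $w_k=\varepsilon\min\{k,n+1-k\}$ and let $\varepsilon\to0$. Each covariance matrix is the identity plus the weighted adjacency matrix plus $O(\varepsilon^2)$. Uniformly in $s$, we have $C_s=\frac{s(1-s)}4\sum_i\theta_i^2+O(\varepsilon^3)$. Hence

$$CI=\tfrac18\sum_{u<v}(\sigma_{uv}-\sigma_{uv}')^2+O(\varepsilon^3).$$

To first order, $T_0$ and $T_n$ differ by $\pm\varepsilon$ on exactly $n+1$ pairs. For $k=(n+1)/2$, the trees $T_{k-1}$ and $T_k$ differ by $\pm k\varepsilon$ on exactly two pairs. So

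$$\frac{CI(T_{k-1}\|T_k)}{CI(T_0\|T_n)}\longrightarrow\frac{2k^2}{n+1}=\frac{m+1}2.\qquad∎$$

## Appendix F: Proof of Proposition 6

The bound $E_e\le E_{\rm adj}$ is immediate. The hypotheses pass to subchains and reversed chains, so it suffices to bound $CI(T_0\|T_n)$ from below. Put $\delta=\min_k\delta_k$, and keep the notation of Appendix D.

### A. Exact case

Choose a closed cluster $S$. Since $\pi(S)=S$, (12) gives

$$D(T_0\|T_n)\ge\sum_{l\in S}\kappa_l=\sum_{l\in S}\varphi_l.$$

Let $k$ be the first operation of $S$. Its backbone contains no edge moved earlier, so it is a path of $T_0$. Hence $\sigma_{e_k'}=w_k\rho_k$ and $\varphi_k=\delta_k$.

If all absolute weights in $S$ agree, as they do when $|S|=1$, then $\varphi_l=\kappa_l\ge0$ for $l\in S$. The sum is then at least $\delta_k$.

Otherwise $S=\{k,l\}$ with $k<l$. Let $V_a,V_b,V_c$ be the components of the forest of unmoved edges that contain $a_k,b_k,c_k$. Since $k\to l$, the edge $e_l$ joins $V_b$ to $V_c$. Since $l\to k$, we must have $a_l\in V_b$, $b_l\in V_c$ and $c_l\in V_a$. Put $r_a=\sigma_{a_kc_l}$, $r_b=\sigma_{b_ka_l}$ and $r_c=\sigma_{c_kb_l}$. Then

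$$\delta_k=g(w_k)(1-w_lr_br_c),\qquad \delta_l=g(w_l)(1-w_kr_ar_c),\qquad \varphi_l=\frac{w_l^2-w_kw_lr_ar_b}{1-w_l^2}.$$

If $|w_l|\ge|w_k|$, then $\varphi_l\ge0$, so $\varphi_k+\varphi_l\ge\delta_k$. If $|w_l|<|w_k|$, we use $|y-z|\le1-yz$ for $y,z\in[-1,1]$ to get

$$|\varphi_l-\delta_l|=\frac{|w_kw_lr_a|}{1-w_l^2}\,|w_lr_c-r_b|\le g(w_k)(1-w_lr_br_c)=\varphi_k,$$

so $\varphi_k+\varphi_l\ge\delta_l$.

In every case $D(T_0\|T_n)\ge\delta$. Reversing the chain gives $D(T_n\|T_0)\ge\delta$. By Proposition 1, $CI(T_0\|T_n)\ge\Phi(\delta)=E_{\rm adj}$.

### B. General case

Put $v=v_1$ and $y=v_{\pi(1)}$. Since $\varphi_1=\delta_1$,

$$D(T_0\|T_n)\ge\kappa_1=\delta_1+I(y)-I(v).$$

If $\pi(1)=1$, this equals $\delta_1$. Otherwise $e_{\pi(1)}$ lies on the first backbone, so $|\rho_1|\le y$ and $\delta_1\ge g(v)(1-y)$. Then

$$e^{2(I(v)-I(y))}=(1+g(v))(1-y^2)\le1-y^2+\delta_1(1+y)\le(1+\delta_1/2)^2.$$

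In both cases $\kappa_1\ge\delta_1-\ln(1+\delta_1/2)\ge\delta/2$. The reversed chain gives $D(T_n\|T_0)\ge\delta/2$. By Proposition 1 and the concavity of $\Phi$,

$$CI(T_0\|T_n)\ge\Phi(\delta/2)\ge\tfrac12E_{\rm adj}.$$

For the additive bound, note that $z_1'$ has variance $1+2\delta_1$ under $T_0$ and variance $1$ under $T_n$. Likewise, $z_n$ has variance $1$ under $T_0$ and $1+2\delta_n$ under $T_n$. So one generalized eigenvalue is at least $1+2\delta$, and another is at most $1/(1+2\delta)$. By (4), $e^{2B}\ge(1+\delta)^2/(1+2\delta)$, and hence

$$e^{2(E_{\rm adj}-B)}\le\frac{(1+\delta/2)(1+2\delta)}{(1+\delta)^2}=1+\frac{\delta}{2(1+\delta)^2}\le\frac98.$$

Since $CI\ge B$, this proves (11). ∎
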